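# Exact VICReg in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form descriptions of self-supervised representations have so far required a simplified loss. For VICReg, the hinge on the standard deviations and the penalty on off-diagonal covariances are replaced by a single Frobenius norm. We solve the loss without this replacement, for every kernel, augmentation graph, output dimension and choice of weights. The answer depends on the ratio of the variance weight $\alpha$ to the covariance weight $\beta$. When $\alpha\ge 8\beta$, which includes the default weights, the induced kernel has a closed form, and with any positive weight decay every local minimum is global. When $\alpha<8\beta$, we classify the global minimizers and compute them from polynomial equations of degree at most six. The constant $8$ is sharp both for the closed form and for the absence of spurious local minima. We also obtain an exact criterion for dimensional collapse.

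## 1 Introduction

Joint embedding methods in self-supervised learning (SSL) train a representation to agree on related inputs while preventing it from becoming constant. VICReg (Bardes et al., 2022) prevents collapse with two penalties. A hinge keeps the standard deviation of each coordinate large, and a quadratic term decorrelates distinct coordinates.

Kiani et al. (2022) studied such methods for linear maps on the feature space of a kernel. Their main result is a closed form for the *induced kernel*, the inner product of the optimal representations. For VICReg, they replace the two penalties by $\|\mathrm{Cov}(Z)-I\|_F^2$. This surrogate is invariant under rotations of the output, so the Eckart–Young theorem minimizes it. The actual loss is neither rotation invariant nor smooth, and it weights the two penalties differently.

This paper extends their theorem to the actual loss. The contributions are as follows.

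- For $\alpha\ge8\beta$, we give the induced kernel in closed form and show that, with weight decay, all local minima are global (Theorem 3.2). The optimal Gram matrices of Kiani et al., contrastive and non-contrastive, are special cases of the underlying result (Theorem A.1).
- For $\alpha<8\beta$, we determine the global minimizers and compute them from one eigendecomposition and $O(K^2)$ scalar polynomial equations, where $K$ is the output dimension (Theorem 3.3).
- For every $\alpha<8\beta$, we show that both conclusions of Theorem 3.2 can fail (Proposition 3.4).
- We compute the rank of the optimal representation and its limit for large $K$ (Corollary 3.5), and extend the solution to the population loss (Proposition 3.6).

Section 2 states the loss and reviews earlier work. Section 3 presents the results and Section 4 gives examples. Proofs are in the appendix.

### 1.1 Notation and setup

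Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. For data $x_1,\dots,x_N$, let $K_{s,s}$ be the kernel matrix, which may be singular, and let $k_{s,x}=(k(x_i,x))_{i\le N}$. Relations between inputs are given by a symmetric nonnegative matrix $A$ with Laplacian $L=\mathrm{diag}(A\mathbf 1)-A$. The centering matrix is $P=I-\frac1N\mathbf 1\mathbf 1^\top$.

A bounded linear map $W:\mathcal H\to\mathbb R^K$, with Hilbert–Schmidt norm $\|W\|$, gives representations $z_i=W\Phi(x_i)$. These are the rows of $Z$, and their covariance is $C=\frac1NZ^\top PZ$. The induced kernel is $k^*(x,x')=\langle W\Phi(x),W\Phi(x')\rangle$.

We write $t_+=\max(t,0)$. For vectors of equal length, $d\prec s$ means that the totals agree and that, for each $j$, the sum of the $j$ largest entries of $d$ is at most that of $s$.

## 2 Related works

The loss we study is

$$
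\mathcal L(W)=\underbrace{\alpha\sum_{j=1}^K\Big(1-\sqrt{C_{jj}+\epsilon}\Big)_++\beta\sum_{i\ne j}C_{ij}^2}_{R(C)}+\frac\gamma N\sum_{i,j=1}^NA_{ij}\|z_i-z_j\|^2+\rho\|W\|^2, \tag{1}
$$

where $\alpha,\beta>0$, $\gamma,\rho\ge0$ and $0\le\epsilon<1$. With $\epsilon=\rho=0$, this is Equation (1) of Kiani et al. (2022), before their simplification. The two-branch loss of Bardes et al. has this form when positive pairs are listed in both orders, since the branches then have the same covariance. The default weights give $\alpha/\beta=25$ in the convention of that paper and $12.5$ in that of its code (see Dizayee, 2026, Appendix A).

**Closed forms for surrogate losses:** Balestriero and LeCun (2022) solve VICReg after replacing the hinge by $(1-C_{jj})^2$ and setting $\alpha=\beta$. Kiani et al. (2022) find the induced kernels of this surrogate and of a variant of the spectral contrastive loss (HaoChen et al., 2021). Cabannes et al. (2023) add weight decay and work with the population loss. Our matrix $H$ is, up to an affine change, a centered finite-sample version of their operator $T_\lambda$. Ziyin et al. (2023) study the landscape for a smooth model of the variance term. Feigin et al. (2024) construct augmentations for which a prescribed representation is optimal.

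**The loss with its hinge:** The closest work is Chapman et al. (2024). For linear encoders, they prove that global minimizers of VICReg span a subspace of canonical correlation analysis (CCA), and they give examples in which its dimension is less than $K$. We determine that dimension, the weight of each direction and the variance of each coordinate. To our knowledge, these quantities and the threshold for spurious local minima were not known. Dizayee (2026) measures collapse thresholds experimentally.

**Frame theory:** If the coordinate variances are fixed, minimizing (1) becomes a frame completion problem with prescribed norms. Its optimal spectra are given by water-filling constructions (Massey et al., 2013; Fickus et al., 2016). Massey et al. (2016) show, over the complex numbers, that its local minima are global, extending Benedetto and Fickus (2003). We take from this literature the use of the Schur–Horn theorem and of perturbations along spheres. In our problem the norms are also variables, and the threshold $\alpha=8\beta$ comes from optimizing them.

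## 3 Kernel methods for the exact VICReg loss

Informally, the solution is built in two stages. The kernel and the graph determine a list of eigenfunctions, each with a cost. The variance and covariance penalties then determine how much weight each eigenfunction receives.

Let $PK_{s,s}P=E\Sigma E^\top$ have rank $n\ge1$, where $E\in\mathbb R^{N\times n}$ has orthonormal columns and $\Sigma$ is diagonal and positive. Define

$$
H=2\gamma E^\top LE+\rho N\Sigma^{-1},\qquad \phi(x)=\sqrt N\,\Sigma^{-1}E^\top k_{s,x}.
$$

Let $0\le\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$. An *ordered eigenbasis* is an orthonormal basis with $Hu_i=\lambda_iu_i$. Its eigenfunctions are $f_i(x)=u_i^\top\phi(x)$. Put $m=\min(K,n)$ and $\tau=1-\epsilon$. For $0\le d\le\tau$, let

$$
g(d)=\alpha\big(1-\sqrt{d+\epsilon}\big)-\beta d^2,\qquad \psi(d)=-g'(d)=2\beta d+\frac{\alpha}{2\sqrt{d+\epsilon}},
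$$

with $\psi(0)=\infty$ if $\epsilon=0$.

Let $\mathcal Y$ be the set of $n\times K$ matrices whose columns satisfy $\|y_j\|^2\le\tau$. We call $W$ *reduced* if $W\Phi(x)=Y^\top\phi(x)$ for some $Y\in\mathcal Y$ and all $x$. The following variant of the representer theorem (Schölkopf et al., 2001; Kiani et al., 2022) lets us restrict attention to such maps.

**Proposition 3.1 (Form of minimizers).** *If $\rho>0$, every local minimizer of $\mathcal L$ is reduced. If $\rho=0$, every global minimizer of least norm is reduced. For reduced $W$, we have $C=Y^\top Y$, $k^*(x,x')=\phi(x)^\top YY^\top\phi(x')$ and*

$$
\mathcal L(W)=F(Y):=\sum_{j=1}^Kg(\|y_j\|^2)+\beta\|YY^\top\|_F^2+\operatorname{Tr}(HYY^\top). \tag{2}
$$

*Such a $W$ is a local (respectively global) minimizer of $\mathcal L$ if and only if $Y$ is a local (respectively global) minimizer of $F$ on $\mathcal Y$.*

The proof is in Appendix A.1. Since $g''(d)=\frac\alpha4(d+\epsilon)^{-3/2}-2\beta$, the function $g$ is convex on $[0,\tau]$ exactly when $\alpha\ge8\beta$, and it is then strictly convex.

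**Closed form for $\alpha\ge8\beta$.** Define

$$
c(t)=\frac1{2\beta K}\sum_{i=1}^m(t-\lambda_i)_+,\qquad \Theta=\{t:\ c(t)<\tau,\ t<\psi(c(t))\},\qquad \theta^*=\sup\Theta. \tag{3}
$$

**Theorem 3.2 (Induced kernel of VICReg).** *Let $\alpha\ge8\beta$. The loss attains its minimum, and for reduced $W$ the following are equivalent:*

1. *$W$ is a local minimizer of $\mathcal L$.*
2. *$W$ is a global minimizer of $\mathcal L$.*
3. *Every coordinate has variance $c(\theta^*)$ and, for some ordered eigenbasis,*

$$
k^*(x,x')=\frac1{2\beta}\sum_{i=1}^m(\theta^*-\lambda_i)_+\,f_i(x)f_i(x'). \tag{4}
$$

*The rank $r$ of $C$ is then the number of $i\le m$ with $\lambda_i\in\Theta$. If $r\ge1$ and $\Lambda=\lambda_1+\dots+\lambda_r$, then*

$$
\theta^*=\frac{\Lambda+2\beta K\big(\min(1,\sigma_0)^2-\epsilon\big)}{r}, \tag{5}
$$

*where $\sigma_0$ is the unique positive root of*

$$
4\beta(K-r)\,\sigma(\sigma^2-\epsilon)+2\Lambda\sigma=r\alpha,
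$$

*with $\sigma_0=\infty$ if $K=r$ and $\Lambda=0$.*

The proof is in Appendix A.2. The kernel (4) is independent of the eigenbasis unless $K<n$ and $\lambda_K=\lambda_{K+1}<\theta^*$.

The proof applies to any differentiable convex $g$, so it also covers the earlier losses, with $\tau=\infty$. The surrogate $\beta\|C-I\|_F^2$ corresponds to $g(d)=\beta(1-2d)$ and gives the fixed level $\theta^*=2\beta$. The contrastive loss $\|ZZ^\top-(I+A)\|_F^2$ corresponds, up to a constant, to $Y=Z$, $g=0$ and $H=-2(I+A)$, and gives $\theta^*=0$.

Thus, for $\alpha\ge8\beta$, the true kernel is a multiple of the surrogate kernel with weight $\theta^*/2$. This effective weight depends on the data and on $K$.

### 3.1 General form for arbitrary weights

Now let $\alpha<8\beta$ and set

$$
d_*=\Big(\big(\tfrac{\alpha}{8\beta}\big)^{2/3}-\epsilon\Big)_+<\tau.
$$

The function $g$ is strictly convex on $[0,d_*]$ and strictly concave on $[d_*,\tau]$, and optimal coordinates can have different variances. We describe a solution by the spectrum $s\in\mathbb R^K$ and the diagonal $d\in\mathbb R^K$ of its covariance. The cost of such a pair is

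$$
\tilde F(s,d)=\sum_{j=1}^Kg(d_j)+\sum_{i=1}^m(\beta s_i^2+\lambda_is_i).
$$

Put $\lambda_i=\infty$ for $i>n$. Optimal pairs are assembled from two kinds of pieces.

An *isolated index* $i$ has

$$
s_i=d_i=\min\Big\{\tau,\Big(\frac{\alpha^2}{4\lambda_i^2}-\epsilon\Big)_+\Big\}, \tag{6}
$$

read as $\tau$ when $\lambda_i=0$.

A *pooled block* is an interval $B\subseteq\{1,\dots,K\}$ with $|B|\ge2$, together with vectors $d_B\prec s_B\neq0$ of the form

$$
s_i=\frac{(\theta-\lambda_i)_+}{2\beta}\quad(i\in B),\qquad d_B=(\underbrace{\tau,\dots,\tau}_{a},\ \underbrace{d_{\rm mid}}_{e\in\{0,1\}},\ \underbrace{d_{\rm low},\dots,d_{\rm low}}_{b}). \tag{7}
$$

Here $0\le d_{\rm low}\le d_*<d_{\rm mid}<\tau$, and we require $\psi(d_i)=\theta$ whenever $i\in B$ and $0<d_i<\tau$.

A *candidate* is either one pooled block covering $\{1,\dots,K\}$ or a concatenation of three parts, each possibly empty: a pooled block with $b=0$, a run of isolated indices, and a pooled block with $a=0$.

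**Theorem 3.3 (Remaining weights).** *Let $\alpha<8\beta$. A reduced $W$ is a global minimizer of $\mathcal L$ if and only if there are an ordered eigenbasis and a candidate $(s,d)$ of least cost $\tilde F$ such that the coordinate variances are a permutation of $d$ and*

$$
k^*(x,x')=\sum_{i=1}^ms_if_i(x)f_i(x').
$$

*There are finitely many candidates. Given $\lambda_1,\dots,\lambda_m$, one of least cost can be found by solving $O(K^2)$ univariate polynomial equations of degree at most six and performing $O(K^3)$ further arithmetic operations, comparisons and root extractions.*

The proof, which lists the polynomials, is in Appendix A.3. The next result, proved in Appendix A.4, shows that the division at $8$ is necessary.

**Proposition 3.4 (Sharpness).** *Fix any $\alpha<8\beta$, $\epsilon\in[0,1)$ and $\gamma,\rho>0$.*

1. *For some $K$, kernel, dataset and graph, $\mathcal L$ has a local minimizer that is not global.*
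2. *For every $K\ge3$, there is an instance in which no optimal kernel is a multiple of $\sum_{i\le m}(\theta-\lambda_i)_+f_i(x)f_i(x')$ for any $\theta$.*

With weight decay, VICReg is therefore free of spurious local minima on all instances **if and only if $\alpha\ge8\beta$**.

### 3.2 Interpreting the induced kernel

The level $\theta^*$ is a cutoff: eigenfunctions whose cost reaches it are absent from the representation, and hence from any downstream linear probe. Equation (3) locates this cutoff exactly.

**Corollary 3.5.** *Let $\alpha\ge8\beta$ and let $W$ be a reduced minimizer.*

1. *We have $C=0$ if and only if $\alpha\le2\lambda_1\sqrt\epsilon$.*
2. *Let $K\le n$ and $\bar\lambda=\frac1K\sum_{i\le K}\lambda_i$. Then $C$ has full rank if and only if*
$$
\lambda_K-\bar\lambda<2\beta\Big(\min\Big\{1,\frac{\alpha^2}{4\bar\lambda^2}\Big\}-\epsilon\Big).
$$
3. *Let $K\to\infty$ with everything else fixed. If $\epsilon>0$, then $\theta^*\to\alpha/(2\sqrt\epsilon)$. If $\epsilon=0$, then*
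$$
\theta^*\sim\Big(\frac{\alpha^2\beta K}{2n}\Big)^{1/3}\qquad\text{and}\qquad\frac{2\beta}{\theta^*}\,k^*(x,x')\to\phi(x)^\top\phi(x').
$$

The proof is in Appendix A.5. The last limit does not depend on $A$, so for $\epsilon=0$ the normalized kernel of a very wide representation loses all information about the augmentations. The surrogate does not show this effect, because its kernel stops changing once $K\ge n$.

### 3.3 Population loss and untied encoders

Let $(x,x^+)$ be a random positive pair with equal marginals. Assume that $\mathcal H$ is separable, $\Phi$ is measurable and $\mathbb E\,k(x,x)<\infty$. Let $\Gamma\ne0$ be the covariance operator of $\Phi(x)$, and let

$$
\Omega=\gamma\,\mathbb E\big[(\Phi(x)-\Phi(x^+))^{\otimes2}\big]+\rho I.
$$

The population loss is $R(W\Gamma W^\dagger)+\operatorname{Tr}(W\Omega W^\dagger)$, where $\dagger$ denotes the adjoint.

**Proposition 3.6.** *Let $\rho>0$. Let $\lambda_1^{-1}\ge\lambda_2^{-1}\ge\cdots$ be the $n\le\infty$ nonzero eigenvalues of the compact operator $\Omega^{-1/2}\Gamma\Omega^{-1/2}$. Take an ordered eigenbasis to mean vectors with $\Omega w_i=\lambda_i\Gamma w_i$ and $\langle w_i,\Gamma w_j\rangle=\delta_{ij}$, and put $f_i(x)=\langle w_i,\Phi(x)\rangle$. Then Theorems 3.2 and 3.3 hold for the population loss, with the word "reduced" omitted.*

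The proof is in Appendix A.6.

The results also apply to the untied encoders of Chapman et al. (2024). Suppose that two centered views in $\mathbb R^n$ have invertible covariances, and let $D$ be the diagonal matrix of their canonical correlations, all less than $1$. In canonical coordinates, with $\gamma>0$ and $H=\gamma(I-D)$, their loss is

$$
\sum_{l=1}^2\Big[R(Y_l^\top Y_l)+\operatorname{Tr}(Y_l^\top HY_l)\Big]+\gamma\operatorname{Tr}\big[(Y_1-Y_2)^\top D(Y_1-Y_2)\big].
$$

The last term is nonnegative and vanishes when $Y_1=Y_2$. Each branch of a global minimizer therefore minimizes its own bracket. Since $H\succ0$, shrinking a column of squared norm above $\tau$ lowers that bracket. Each branch thus lies in $\mathcal Y$ and is described by Theorem 3.2 or 3.3.

## 4 Examples

**A direction that the surrogate discards.** Take $n=K=2$, $\alpha=8$, $\beta=1$, $\epsilon=0$ and $(\lambda_1,\lambda_2)=(1,3)$. Theorem 3.2 gives $\theta^*=4$ and spectrum $(3/2,1/2)$. The two coordinates have unit variance and correlation $\pm1/2$. The surrogate with the same $\beta$ has spectrum $(1/2,0)$.

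**A spurious local minimum.** Take $\alpha=\beta=1$, $\epsilon=0$, $K=6$ and $H=\frac1{20}I_5$. Let the columns of $Y$ be the unit vectors of a regular simplex. By the argument of Appendix A.4, with $\theta_0=2.45<2.5=\psi(1)$, this is a local minimizer. Its loss is $3/2$. An orthonormal basis together with one zero column has loss $5/4$.

**Pairwise augmentations.** Let $K_{s,s}$ be invertible, let $A$ be a perfect matching, and suppose $\rho=0$, $\alpha\ge8\beta$ and $0<\gamma\le\alpha/8$. Then $H$ has the eigenvalue $0$ with multiplicity $q=N/2-1$, and its other eigenvalues equal $4\gamma<\psi(\tau)$. For $K>q$, we have $c(4\gamma)=2\gamma q/(\beta K)$. By the rank formula, a reduced minimizer gives identical representations to the two members of every pair exactly when

$$
K\le q\max\{1,\ 2\gamma/(\beta\tau)\}.
$$

## 5 Discussion

The VICReg loss can be solved exactly in the kernel regime. For $\alpha\ge8\beta$, the solution justifies the spectral shape predicted by the surrogate and corrects its scale and cutoff. Below this ratio, the shape itself can change and spurious local minima can occur.

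Our results concern a single batch or the population. They do not cover sums of mini-batch losses, or tied branches with different empirical covariances. They describe minimizers and make no claim about the convergence of a training algorithm.

## References

- R. Balestriero and Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. *NeurIPS*, 2022.
- A. Bardes, J. Ponce and Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR*, 2022.
- J. Benedetto and M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.* 18, 2003.
- J. Borwein and A. Lewis. *Convex Analysis and Nonlinear Optimization*. Springer, 2000.
- V. Cabannes, B. Kiani, R. Balestriero, Y. LeCun and A. Bietti. The SSL interplay: Augmentations, inductive bias, and generalization. *ICML*, 2023.
- J. Chapman, L. Wells and A. Lawry Aguila. Unconstrained stochastic CCA: Unifying multiview and self-supervised learning. *ICLR*, 2024.
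- H. Dizayee. The standard deviation in VICReg buys a safety margin. arXiv:2610.32630, 2026.
- S. L. Feigin, M. Fleissner and D. Ghoshdastidar. A theoretical characterization of optimal data augmentations in self-supervised learning. arXiv:2411.01767, 2024.
- M. Fickus, J. Marks and M. Poteet. A generalized Schur–Horn theorem and optimal frame completions. *Appl. Comput. Harmon. Anal.* 40, 2016.
- J. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76, 1954.
- B. Kiani, R. Balestriero, Y. Chen, S. Lloyd and Y. LeCun. Joint embedding self-supervised learning in the kernel regime. arXiv:2209.14884, 2022.
- P. Massey, M. Ruiz and D. Stojanoff. Optimal frame completions with prescribed norms for majorization. arXiv:1302.3859, 2013.
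- P. Massey, N. Rios and D. Stojanoff. Frame completions with prescribed norms: local minimizers and applications. arXiv:1610.02378, 2016.
- B. Schölkopf, R. Herbrich and A. Smola. A generalized representer theorem. *COLT*, 2001.
- L. Ziyin, E. S. Lubana, M. Ueda and H. Tanaka. What shapes the loss landscape of self-supervised learning? *ICLR*, 2023.

## A Deferred proofs

We use two classical results.

**Schur–Horn theorem** (Horn, 1954). A real symmetric matrix with spectrum $s$ and diagonal $d$ exists if and only if $d\prec s$.

**Fan's inequality** (Borwein and Lewis, 2000, Theorem 1.2.1, applied to $-H$). If $S$ is symmetric with eigenvalues $s_1\ge\dots\ge s_n$, then $\operatorname{Tr}(HS)\ge\sum_i\lambda_is_i$. Equality holds if and only if $S=\sum_is_iu_iu_i^\top$ for some ordered eigenbasis.

Call a pair $(s,d)$ of nonnegative vectors in $\mathbb R^K$ *feasible* if $d\prec s$, all $d_j\le\tau$, and $s_i=0$ for $i>n$. Neither vector need be sorted. For a feasible pair, Schur–Horn gives an orthonormal basis $(q_i)$ of $\mathbb R^K$ such that $\sum_is_iq_iq_i^\top$ has diagonal $d$. For any ordered eigenbasis, the matrix $Y=\sum_{i\le m}\sqrt{s_i}\,u_iq_i^\top$ then satisfies

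$$
YY^\top=\sum_{i\le m}s_iu_iu_i^\top,\qquad\|y_j\|^2=d_j,\qquad F(Y)=\tilde F(s,d). \tag{8}
$$

The third identity holds for every $Y$ that satisfies the first two.

### A.1 Form of minimizers

*Proof of Proposition 3.1.* Define $T:\mathcal H\to\mathbb R^N$ by $Tw=P(\langle w,\Phi(x_i)\rangle)_{i\le N}$, so that $TT^\dagger=E\Sigma E^\top$. Each row of $W$ has a unique decomposition

$$
w_j=\sqrt N\,T^\dagger E\Sigma^{-1}y_j+w_j^\perp,\qquad y_j\in\mathbb R^n,\quad Tw_j^\perp=0.
$$

It follows that $PZ=\sqrt NEY$, $C=Y^\top Y$ and $\|w_j\|^2=Ny_j^\top\Sigma^{-1}y_j+\|w_j^\perp\|^2$. Since $\sum_{i,j}A_{ij}\|z_i-z_j\|^2=2\operatorname{Tr}(Z^\top LZ)$ and $L=PLP$,

$$
\mathcal L(W)=R(Y^\top Y)+\sum_jy_j^\top Hy_j+\rho\sum_j\|w_j^\perp\|^2.
$$

As $E^\top P=E^\top$, the first summand of $w_j$ is the function $x\mapsto y_j^\top\phi(x)$. So $W$ is reduced exactly when $Y\in\mathcal Y$ and all $w_j^\perp$ vanish. In that case, the identity $\sum_{i\ne j}C_{ij}^2=\|YY^\top\|_F^2-\sum_j\|y_j\|^4$ gives (2).

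Let $\pi(W)$ be obtained by deleting every $w_j^\perp$ and shrinking each column with $\|y_j\|^2>\tau$ to squared norm $\tau$. Along the segment from $W$ to $\pi(W)$, the hinge term is constant and the other terms of (1) do not increase. If $W$ is not reduced, $\|W\|$ strictly decreases along this segment. This proves the first two claims.

Finally, $\pi$ is a continuous retraction onto the reduced maps with $\mathcal L\circ\pi\le\mathcal L$. Local or global minimality among reduced maps therefore implies the same among all maps. The converse is immediate. ∎

The matrix with rows $\phi(x_i)^\top$ becomes $\sqrt NE$ after centering, so these vectors span $\mathbb R^n$. Hence $k^*$ and $YY^\top$ determine each other, and we work with $YY^\top$ from now on.

### A.2 Closed form

**Theorem A.1.** *Let $H$ be any symmetric $n\times n$ matrix, $\beta>0$, $\tau\in(0,\infty]$ and $J=\{d\in\mathbb R:0\le d\le\tau\}$. Let $g:J\to\mathbb R$ be continuous, convex, and continuously differentiable away from $0$. Put $\psi=-g'$, with $\psi(0)\le\infty$ defined as a limit. Define $F$, $c$, $\Theta$ and $\theta^*$ by (2) and (3).*

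*Every local minimizer $Y$ of $F$ on $\mathcal Y$ is global and satisfies*

$$
YY^\top=\frac1{2\beta}\sum_{i\le m}(\theta^*-\lambda_i)_+u_iu_i^\top \tag{9}
$$

*for some ordered eigenbasis. If $g$ is strictly convex, then also $\|y_j\|^2=c(\theta^*)$ for all $j$. Conversely, matrices with these two properties exist and are global minimizers.*

*Proof.* The minimum is attained. Indeed, $\mathcal Y$ is compact if $\tau<\infty$. Otherwise $F$ is coercive, because $g$ has an affine lower bound.

The function $c$ is continuous, nondecreasing and unbounded, and it vanishes on $(-\infty,\lambda_1]$. The function $\psi$ is continuous and nonincreasing. Hence $\Theta=(-\infty,\theta^*)$, with $\theta^*$ finite and at most $\psi(0)$.

Let $Y$ be a local minimizer. Write $S=YY^\top$, $d_j=\|y_j\|^2$ and $G=H+2\beta S$. For any $Y'\in\mathcal Y$, with corresponding $S'$ and $d'_j$,

$$
F(Y')-F(Y)=\sum_j\big(g(d_j')-g(d_j)\big)+\operatorname{Tr}\big(G(S'-S)\big)+\beta\|S'-S\|_F^2. \tag{10}
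$$

**Step 1: first-order conditions.** If $y_j\ne0$, varying it on its sphere and then radially gives

$$
Gy_j=\theta_jy_j,\qquad\theta_j\le\psi(d_j),\qquad\theta_j=\psi(d_j)\ \text{ if }d_j<\tau. \tag{11}
$$

If $y_j=0$, replace it by $\sqrt t\,w$ for a unit vector $w$. Then $g(t)-g(0)+t\,w^\top Gw+\beta t^2\ge0$ for small $t>0$. Therefore

$$
\psi(0)<\infty\ \text{ and }\ G\succeq\psi(0)I\quad\text{whenever $Y$ has a zero column.} \tag{12}
$$

If $Y=0$, this gives $\lambda_1\ge\psi(0)\ge\theta^*$. Then (9) holds and all $d_j=0=c(\theta^*)$. In Steps 2–5, assume $Y\ne0$.

**Step 2: second-order condition.** Let $V$ have columns $v_j\perp y_j$, with $v_j=0$ when $y_j=0$. Replace each nonzero column of $Y$ by

$$
\frac{y_j+tv_j}{\sqrt{1+t^2\|v_j\|^2/d_j}}.
$$

The norms are unchanged. By (10) and (11), $F$ changes by $t^2Q(V)+O(t^3)$, where

$$
Q(V)=\sum_{j:\,y_j\ne0}v_j^\top(G-\theta_jI)v_j+\beta\|YV^\top+VY^\top\|_F^2.
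$$

Hence $Q(V)\ge0$.

**Step 3: the $\theta_j$ coincide.** Suppose $\theta_i>\theta_j$ for two nonzero columns. Then $y_i\perp y_j$. Take $v_i=(1+\eta)y_j$, $v_j=-y_i$ and all other columns zero. This gives

$$
Q(V)=(\theta_i-\theta_j)\big(d_i-(1+\eta)^2d_j\big)+2\beta\eta^2d_id_j.
$$

If $d_i\le d_j$, this is negative for small $\eta>0$. So $d_j<d_i\le\tau$. By (11) and convexity, $\theta_i\le\psi(d_i)\le\psi(d_j)=\theta_j$, a contradiction. Thus $GY=\theta Y$ for a single number $\theta$.

**Step 4: the range of $Y$.** On $\mathcal R=\operatorname{range}(S)$ we have $H=\theta I-2\beta S$. Hence $\mathcal R$ and $\mathcal R^\perp$ are $H$-invariant, and the eigenvalues of $H$ on $\mathcal R$ are less than $\theta$. Let $w\in\mathcal R^\perp$ be a unit vector with $Hw=\mu w$. Then also $Gw=\mu w$.

If $Y$ has a zero column, (11) and (12) give $\mu\ge\psi(0)\ge\theta$. Otherwise, let $q$ be a unit eigenvector of $Y^\top Y$ for its least eigenvalue $s_{\min}$. Then

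$$
0\le Q(wq^\top)=\mu-\theta+2\beta s_{\min}.
$$

Consequently, if $\operatorname{rank}Y<K$, then $\mu\ge\theta$, so $\mathcal R$ is spanned by all eigenvectors of $H$ with eigenvalue below $\theta$. If $\operatorname{rank}Y=K$, then $\theta-2\beta s_{\min}$ is the largest eigenvalue of $H$ on $\mathcal R$, so $\mathcal R$ carries the $K$ smallest eigenvalues. In both cases, (9) holds with $\theta$ in place of $\theta^*$.

**Step 5: the level.** Each $d_j$ minimizes the convex function $d\mapsto g(d)+\theta d$ on $J$. For $d_j>0$, this is (11). For $d_j=0$, it follows from (12), since $\theta$ is an eigenvalue of $G$ and so $\theta\ge\psi(0)$.

The mean of the $d_j$ is $\operatorname{Tr}(S)/K=c(\theta)>0$, and it minimizes the same function. Hence $\sum_jg(d_j)=Kg(c(\theta))$, and all $d_j$ equal $c(\theta)$ if $g$ is strictly convex. Moreover,

$$
\theta\le\psi(c(\theta)),\quad\text{with equality if }c(\theta)<\tau. \tag{13}
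$$

Thus $\theta\notin\Theta$. For $t<\theta$, we have $c(t)<c(\theta)\le\tau$ and $t<\theta\le\psi(c(\theta))\le\psi(c(t))$, so $t\in\Theta$. Therefore $\theta=\theta^*$.

**Step 6: conclusion.** Put $s_i=(\theta^*-\lambda_i)_+/(2\beta)$ for $i\le m$ and $s_i=0$ for $m<i\le K$. Every local minimizer has been shown to have the value $\tilde F(s,c(\theta^*)\mathbf 1)$. A global minimizer is among them, so this value is the minimum. A constant vector is majorized by every vector with the same total, so the pair $(s,c(\theta^*)\mathbf 1)$ is feasible. The converse now follows from (8). ∎

*Proof of Theorem 3.2.* Proposition 3.1 and Theorem A.1 give existence and the equivalence. The rank formula follows from $\Theta=(-\infty,\theta^*)$.

Let $r\ge1$, $c^*=c(\theta^*)$ and $\sigma=\sqrt{c^*+\epsilon}\in(0,1]$. By (3), $r\theta^*=\Lambda+2\beta Kc^*$. Hence

$$
r\big(\theta^*-\psi(c^*)\big)=2\beta(K-r)(\sigma^2-\epsilon)+\Lambda-\frac{r\alpha}{2\sigma}.
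$$

As a function of $\sigma>0$, the right side is strictly increasing. It has the unique zero $\sigma_0$, unless $K=r$ and $\Lambda=0$, when it is always negative. By (13), it is nonpositive at our $\sigma$, and it vanishes there if $\sigma<1$. Thus $\sigma=\min(1,\sigma_0)$, which proves (5). ∎

### A.3 General form

*Proof of Theorem 3.3.* For $Y\in\mathcal Y$, let $s$ and $d$ be the spectrum and diagonal of $Y^\top Y$, each sorted in decreasing order. This pair is feasible by Schur–Horn, and $F(Y)\ge\tilde F(s,d)$ by Fan's inequality. Together with (8), this shows that $\min F$ equals the minimum of $\tilde F$ over feasible pairs. It also shows that a global minimizer $Y$ has an optimal sorted pair $(s,d)$ and satisfies $YY^\top=\sum_{i\le m}s_iu_iu_i^\top$ for some ordered eigenbasis.

Concatenation preserves majorization, so every candidate is feasible. The characterization therefore follows once we show that every optimal sorted pair is a candidate. Fix such a pair. Call $d_i$ *high* if $d_i=\tau$, *middle* if $d_*<d_i<\tau$, and *low* if $d_i\le d_*$.

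**Step 1: the low entries are equal.** Averaging two unequal low entries preserves feasibility. It lowers $\tilde F$, by strict convexity of $g$ on $[0,d_*]$.

**Step 2: division into blocks.** Let $D_j=\sum_{i\le j}(s_i-d_i)\ge0$, so that $D_0=D_K=0$. Cut $\{1,\dots,K\}$ after each $j$ with $D_j=0$. On each resulting interval $B$, we have $d_B\prec s_B$, and all proper partial-sum inequalities are strict. Since $\tilde F$ is additive, the pair $(s_B,d_B)$ minimizes its own contribution subject to $d_B\prec s_B$ and the bounds on individual entries.

If $B=\{i\}$ and $i\le n$, then $s_i=d_i$ minimizes the strictly convex function $\alpha(1-\sqrt{d+\epsilon})+\lambda_id$ on $[0,\tau]$. This gives (6). If $i>n$, then $s_i=d_i=0$, which also agrees with (6).

**Step 3: longer blocks are pooled.** Let $|B|\ge2$. Sorted partial sums are continuous. A sufficiently small perturbation of $(s_B,d_B)$ is therefore feasible if it keeps the two totals equal and respects the bounds on individual entries.

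The first index $p$ of $B$ has $s_p>d_p\ge0$, so $p\le n$. Put $\theta=2\beta s_p+\lambda_p$. We apply three perturbations.

- Transfer mass between $s_p$ and $s_i$, where $i\in B$ and $i\le n$. This gives $2\beta s_i+\lambda_i\ge\theta$, with equality if $s_i>0$. Hence $s_i=(\theta-\lambda_i)_+/(2\beta)$. The same formula holds for $i>n$.
- Change $s_p$ and $d_i$ by the same amount, where $i\in B$ and $0<d_i<\tau$. This gives $\psi(d_i)=\theta$.
- If $B$ had two middle entries, change them by $t$ and $-t$. By strict concavity, one sign of $t$ would lower $\tilde F$. So $B$ has at most one middle entry.

With Step 1, this proves that $B$ is a pooled block.

**Step 4: position of the pooled blocks.** At a cut $j$ with $0<j<K$, the inequalities $D_{j-1},D_{j+1}\ge0$ give

$$
d_j\ge s_j\ge s_{j+1}\ge d_{j+1}.
$$

The first inequality is strict if the block ending at $j$ is pooled. The last is strict if the block starting at $j+1$ is pooled. So a value of $d$ that occurs in a pooled block occurs nowhere outside it.

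By Step 3, each pooled block contains a high or a low entry. In the first case it contains all high entries, and hence the index $1$. In the second case it contains all low entries, by Step 1, and hence the index $K$. If it contains both kinds, it covers every index. Thus $(s,d)$ is a candidate.

**Step 5: computation.** For a pooled block, fix the interval $B$, the counts $a,e,b$, whether $d_{\rm low}=0$, and the number $r\ge1$ of positive entries of $s_B$. These entries occupy the first $r$ indices of $B$. Let $\Lambda$ be the sum of the corresponding $\lambda_i$, and let $\ell$ be the number of entries of $d_B$ in $(0,\tau)$. Put

$$
\kappa=\frac\alpha{4\beta},\qquad\omega=\frac\theta{2\beta}+\epsilon,\qquad\chi=\frac\Lambda{2\beta}+a\tau+(r-\ell)\epsilon.
$$

For the $\ell$ entries in $(0,\tau)$, write $t_i=\sqrt{d_i+\epsilon}$. The conditions $\psi(d_i)=\theta$ and $\sum_Bs_i=\sum_Bd_i$ become

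$$
t_i^2+\frac\kappa{t_i}=\omega,\qquad r\omega-\sum_it_i^2=\chi.
$$

There are three cases.

- If $\ell=0$, then $\omega=\chi/r$.
- If the $t_i$ take a single value $t$, then $(r-\ell)t^3-\chi t+r\kappa=0$. This polynomial is nonzero because $r\kappa>0$.
- Otherwise they take a value $u$ once and a smaller value $v>0$ exactly $b$ times. Subtracting their equations gives $uv(u+v)=\kappa$, and hence $\omega=u^2+uv+v^2$. Put $z=v/u$ and $h(z)=(r-1)+rz+(r-b)z^2$. Then $u^3z(1+z)=\kappa$ and $u^2h(z)=\chi$, so
$$
\kappa^2h(z)^3=\chi^3z^2(1+z)^2.
$$
This is not a polynomial identity. The left side is a nonzero cube, while the right side either vanishes identically or has a zero of order exactly two at $0$. Each root $z\in(0,1)$ determines $u$, $v$ and $\omega$.

Each discrete choice therefore yields at most six blocks. Each of these can be checked against the definition of a pooled block, and its cost evaluated, in $O(K)$ operations.

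A block covering every index is specified by $a$, $r$ and two binary choices. An initial block with $b=0$, or a final block with $a=0$, is specified by its length, $r$ and at most two binary choices. This makes $O(K^2)$ choices in total. Keep the cheapest initial and final block of each length. Then compare the $O(K^2)$ resulting concatenations with the blocks covering every index. ∎

### A.4 Sharpness of the threshold

*Proof of Proposition 3.4.* Every positive definite diagonal $H$ arises from some instance. To see this, take $N=n+1$, let the columns of $E$ be an orthonormal basis of $\mathbf 1^\perp$, and let $\gamma A=\eta(\mathbf 1\mathbf 1^\top-I)$ for small $\eta>0$. Then $2\gamma E^\top LE=2\eta NI$. Choose data whose Gram matrix under the linear kernel is $\rho NE(H-2\eta NI)^{-1}E^\top$.

It therefore suffices to work with $F$. Fix $d_0\in(d_*,\tau)$.

**Part 1.** Put $\delta=\tau-d_0$. Strict concavity gives $g(d_0)-g(\tau)<\psi(\tau)\delta$. Since $\psi(\tau)>2\beta\tau$, we can choose $\theta_0\in(2\beta\tau,\psi(\tau))$ with $g(d_0)-g(\tau)<\theta_0\delta$. Now choose $n$ so large that

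$$
\lambda:=\theta_0-2\beta\tau\,\frac{n+1}n>0,\qquad g(d_0)-g(\tau)-\theta_0\delta+\frac{\beta\delta^2}n<0. \tag{14}
$$

Take $K=n+1$ and $H=\lambda I_n$. For $Y$ with squared column norms $d_j$ and total $M=\sum_jd_j$, the Cauchy–Schwarz inequality gives

$$
F(Y)\ge F_0(d):=\sum_jg(d_j)+\lambda M+\frac{\beta M^2}n.
$$

If $\max_jd_j\le M/n$, then $d\prec(M/n,\dots,M/n,0)$, and by (8) some $Y$ attains equality. This applies both to $d=\tau\mathbf 1$ and to $d'=(\tau,\dots,\tau,d_0)$. Call the resulting matrices $Y$ and $Y'$.

Every partial derivative of $F_0$ at $\tau\mathbf 1$ equals $\theta_0-\psi(\tau)<0$. So $\tau\mathbf 1$ is a local minimizer of $F_0$ on $[0,\tau]^K$, and $Y$ is a local minimizer of $F$ on $\mathcal Y$. However, $F(Y')-F(Y)$ equals the negative quantity in (14).

**Part 2.** Take $n=K$ and $\lambda_0=\alpha/(2\sqrt{d_0+\epsilon})$. For $H=\lambda_0I$,

$$
F(Y)=\sum_j\Big[\alpha\big(1-\sqrt{d_j+\epsilon}\big)+\lambda_0d_j\Big]+\beta\sum_{i\ne j}C_{ij}^2,
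$$

which is minimized exactly when $C=d_0I$. The set $\mathcal Y$ is compact and $F$ is jointly continuous in $(Y,H)$. Hence, for all $H$ close enough to $\lambda_0I$, every global minimizer has all its variances in $(d_*,\tau)$. Choose such an $H$ that is diagonal with distinct positive entries.

Every pooled block has an entry outside $(d_*,\tau)$. By Theorem 3.3, all indices are therefore isolated, and $s_i=\alpha^2/(4\lambda_i^2)-\epsilon>0$. A strictly convex function cannot agree with an affine function at three points. So these weights are not a multiple of $((\theta-\lambda_i)_+)_i$ for any $\theta$. ∎

### A.5 Rank and large output dimension

*Proof of Corollary 3.5.* Since $c(\lambda_1)=0$, we have $\lambda_1\in\Theta$ exactly when $\lambda_1<\psi(0)$. This is part 1.

For part 2, put $\Delta=c(\lambda_K)=(\lambda_K-\bar\lambda)/(2\beta)$. The condition $\lambda_K\in\Theta$ says that $\Delta+\epsilon<1$ and $\bar\lambda<\alpha/(2\sqrt{\Delta+\epsilon})$. Together, these are the stated inequality.

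For part 3, note that $c(t)\to0$ for each fixed $t$. Every $t<\psi(0)$ thus eventually lies in $\Theta$, so $\theta^*\to\psi(0)$. If $\epsilon=0$ and $t=\zeta K^{1/3}$ with $\zeta>0$, then

$$
c(t)\sim\frac{n\zeta}{2\beta}K^{-2/3},\qquad\frac{\psi(c(t))}t\to\Big(\frac{\alpha^2\beta}{2n\zeta^3}\Big)^{1/2}.
$$

So $t$ eventually lies in $\Theta$ if $\zeta^3<\alpha^2\beta/(2n)$, and outside $\Theta$ if $\zeta^3>\alpha^2\beta/(2n)$. This gives the rate. The limit of the kernel follows from (4) and the identity $\sum_{i\le n}f_i(x)f_i(x')=\phi(x)^\top\phi(x')$. ∎

### A.6 Population loss

*Proof of Proposition 3.6.* Equip $\mathcal H$ with the equivalent inner product $\langle\cdot,\Omega\,\cdot\rangle$, and let $\mathcal H_0$ be the orthogonal complement of $\ker\Gamma$. Shrinking a nonzero component of a row of $W$ in $\ker\Gamma$ leaves the covariance unchanged and strictly lowers the loss. We may therefore restrict to rows in $\mathcal H_0$. By the spectral theorem, we can choose the $w_i$ so that $(w_i/\sqrt{\lambda_i})_i$ is an orthonormal basis of $\mathcal H_0$.

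Given such a $W$, let $\mathcal U$ be the finite-dimensional span of its rows and $w_1,\dots,w_m$. In a $\Gamma$-orthonormal basis of $\mathcal U$, the loss of a map with rows in $\mathcal U$ is

$$
R(Y^\top Y)+\operatorname{Tr}(Y^\top H_{\mathcal U}Y),
$$

where $H_{\mathcal U}\succ0$ represents the form of $\Omega$. As in Appendix A.1, the local minimizers of this function lie in $\mathcal Y$, where it equals $F$.

The vectors $w_1,\dots,w_m$ are eigenvectors of $H_{\mathcal U}$. Their orthogonal complement in $\mathcal U$ lies in the closed span of $\{w_i:i>m\}$. There $\langle w,\Omega w\rangle\ge\lambda_m\langle w,\Gamma w\rangle$, with equality only if $\Omega w=\lambda_m\Gamma w$. So the $m$ smallest eigenvalues of $H_{\mathcal U}$ are $\lambda_1,\dots,\lambda_m$, and all corresponding eigenvectors solve the eigenproblem in $\mathcal H$. Also, $\min(K,\dim\mathcal U)=m$.

By Appendices A.2 and A.3, the minimum over maps with rows in $\mathcal U$ is attained and depends on $H_{\mathcal U}$ only through $\lambda_1,\dots,\lambda_m$. It is therefore the same for every such $\mathcal U$, and it equals the global minimum. A local minimizer $W$ is also a local minimizer among maps with rows in its own $\mathcal U$. Applying the finite-dimensional results in that space proves both theorems. ∎
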